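# The Lookahead Needed to Learn a Markov Network from a Faithful Probabilistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy search that learns a chordal Markov network by adding the link that most reduces entropy. The search succeeds on trees and fails on pseudo-independent models, which have no undirected perfect map. We ask for which graphs $G$ it succeeds on every strictly positive model with perfect map $G$, and how many links it must add at once for the other graphs.

One parameter governs both questions. Let $d$ be the largest number of nodes, within a block of $G$, that are adjacent to neither end of some link of that block. We prove that single-link search always returns an independence map if and only if $d\le1$. For every other graph it fails on an open set of models.

For 2-connected $G$ with $d\ge1$, the lookahead needed lies between $\sqrt{d/2}-2$ and $d$, and it exceeds $d/2$ if $G$ is chordal. A single loop of $n\ge5$ variables needs a lookahead of exactly $n-4$ links.

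**Keywords:** Markov networks, structure learning, greedy search, faithfulness, chordal graphs.

## 1 Introduction

A common way to learn a probabilistic model (PM) is to start with an empty graph and add links one at a time, keeping the graph chordal. Xiang and Wong [12] analyzed this search with entropy as its score. They stated that it returns an independence map (I-map) of any PM, and that it recovers singly connected models exactly. The first statement proved too strong. Pseudo-independent models, such as parity, hide their dependencies from every single link, and multi-link lookahead was introduced to learn them [13, 14].

This leaves the case in which nothing is hidden. Suppose the PM is strictly positive, a graph $G$ displays its independencies exactly, and all entropies are known without error. For which $G$ is the guarantee of [12] true? When it is false, how much lookahead restores it?

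In this paper, we answer the first question for every graph. We answer the second exactly for loops, within a factor of two for 2-connected chordal graphs, and within a quadratic gap for all 2-connected graphs. The main task is to show that the search, by its own choices, reaches a structure that it cannot improve. We do this by constructing models that prescribe its course.

Sections 2 and 3 give the terminology and the algorithm. Section 4 shows when the search can make progress. Section 5 shows how to lead it into a trap. Section 6 characterizes the graphs on which single links suffice, and Section 7 bounds the lookahead in general. Section 8 discusses related work.

## 2 Background and Terminology

Let $N$ be a finite set of variables with finite domains, which we also regard as nodes. We write $G[A]$ for the subgraph induced by $A$, and $G-A$ for $G[N\setminus A]$. A *block* is a maximal connected subgraph with no cut node of its own. A graph is *2-connected* if it has at least three nodes and is a single block. A *2-cut* is a pair of nodes whose removal disconnects the graph. A node is *simplicial* if its neighbors are pairwise adjacent. Adding a simplicial node preserves chordality.

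A *non-neighbor* of a link $by$ is a node, other than $b$ and $y$, that is adjacent to neither. Let $d(G)$ be the largest number of non-neighbors that a link has in its own block, with $d(G)=0$ if there are no links.

A graph is an *I-map* of a PM if every separation in the graph is a conditional independence of the PM. It is a *perfect map* if the converse also holds. A *$G$-model* is a strictly positive PM with perfect map $G$. Its conditional mutual informations satisfy

$$I(v;w\mid R)>0\iff G\text{ has a path from }v\text{ to }w\text{ avoiding }R. \tag{1}$$

A graph is an I-map of a $G$-model iff it contains $G$.

For a chordal graph $F$, let $H(F)$ be the entropy of the distribution projected on $F$. This is the sum of the clique entropies minus the sum of the sepset entropies of a junction forest. We use two standard facts [4, 5, 8].

**(F1)** Let $v,w$ be nonadjacent in a chordal graph $F$, and let $R$ be their set of common neighbors. Then $F+vw$ is chordal iff $R$ separates $v$ from $w$ in $F$. In that case $H(F)-H(F+vw)=I(v;w\mid R)$.

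**(F2)** If $F\subseteq F'$ are chordal, the links of $F'$ missing from $F$ can be added one at a time, keeping every intermediate graph chordal.

When $F+vw$ is chordal, we call $vw$ *available*. Its *sepset* is $R$, its *order* is $|R|$, and its *gain* is $I(v;w\mid R)$.

## 3 The Search Algorithm

A set of links is *improving* for $F$ if its addition gives a chordal graph of smaller entropy.

**Algorithm 1**

```
Input: a PM over N, and a lookahead k ≥ 1.
begin
    F := the graph on N with no links;
    while F has an improving set of at most k links, do
        among the improving sets of least size,
            add one that minimizes the entropy;
    return F;
end
```

Ties are broken arbitrarily. For $k=1$, this is the algorithm of [12] with a sufficiently small threshold.

Let $\ell(G)$ be the least $k$ for which every run on every $G$-model returns an I-map. The guarantee of [12] holds for all $G$-models exactly when $\ell(G)=1$.

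## 4 Progress of the Algorithm

Proposition 2 says that only the non-neighbors of a missing link can delay the search.

**Proposition 2** *Consider a $G$-model and a chordal graph $F$ that lacks a link $by$ of $G$. Let $Z$ be the set of non-neighbors of $by$ in $G$. Then $F$ has an improving set of at most $\max(1,|Z|)$ links.*

Proof:

Let $u\ne y$ be nonadjacent to $y$ in $F$. Delete $u$ and its neighbors from $F$, and let $C$ be the component containing $y$. Let $R$ be the set of nodes outside $C$ with an $F$-neighbor in $C$. Any two nodes of $R$ are adjacent to $u$ and are joined through $C$, so $R$ is complete by chordality.

Some $v\in C$ is adjacent to all of $R$. To see this, choose $v$ with the most neighbors in $R$. If it misses $s\in R$, take a shortest path through $C$ from $v$ to $s$. A node of $R$ adjacent to $v$ is adjacent to both ends of this path, and so by chordality to all its nodes. The node preceding $s$ then contradicts the choice of $v$.

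Thus $uv$ is available with sepset $R$. Add it and repeat with the same $u$, until $v=y$. We call this a *sweep* from $u$. At each step $C$ loses $v$, the set $C\cup R$ does not grow, and $y\notin R$.

Suppose that $u\notin Z$ and that initially $b\notin C\cup R$. Whenever $v\notin Z$, the graph $G$ has a path from $u$ to $v$ with inner nodes in $\{b,y\}$. The gain is then positive by (1). So the sweep lowers the entropy within $1+|Z\cap C|$ links, where $C$ is the initial component.

Now take $u=b$, with initial $C,R,v$. One link suffices if $v\notin Z$ or if $by$ is available, and $|Z|$ links suffice if $Z\not\subseteq C$. In the remaining case, some $u'\in R$ is nonadjacent to $y$, and $u'\notin Z$. Since $u'$ is adjacent to $v$ and to the rest of $R$, the sweep from $u'$ starts with a component inside $C\setminus\{v\}$. That component neither contains $b$ nor has $b$ as a neighbor. As $v\in Z$, this sweep needs at most $|Z|$ links. □

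Proposition 3 says that single-link search respects the blocks of $G$.

**Proposition 3** *On a $G$-model with $k=1$, every link added has both ends in one block of $G$.*

Proof:

Let $vw$ be the first exception. By (1), its ends are connected in $G$, so a cut node $c$ separates them in $G$. It also separates them in the current $F$, whose links lie within blocks. The sepset of $vw$ is therefore contained in $\{c\}$, and it is empty because the gain is positive.

Hence $v$ and $w$ lie in different components of $F$. One of them, say $v$, is not in the component of $c$. Then $vc$ is available with gain

$$I(v;c)=I(v;w)+I(v;c\mid w)>I(v;w),$$

so $vw$ would not have been chosen. □

## 5 Trapping the Algorithm

### 5.1 Prescribing a run

Take the entropy functions $A\mapsto H(A)$ of all strictly positive PMs that have $G$ as an I-map. Let $K(G)$ be the closure of the set of their nonnegative multiples. It is a convex cone, because entropies add under independent products. Each $f\in K(G)$ assigns to a link $vw$ with sepset $R$ the nonnegative gain

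$$f(R\cup\{v\})+f(R\cup\{w\})-f(R\cup\{v,w\})-f(R).$$

A *list* $(f_1,\dots,f_p)$ in $K(G)$ thus assigns a vector of gains. A *guided run* starts with no links and repeatedly adds an available link whose vector is lexicographically greatest. It stops when no available link has a nonzero vector.

Lemma 4 turns lists into models.

**Lemma 4** *For every list there is a $G$-model on which each run of Algorithm 1 begins with a complete guided run. All sufficiently close PMs having $G$ as an I-map are also $G$-models with this property.*

Proof:

There are finitely many triples $(v,w,R)$. For small $\delta>0$, the function $\sum_i\delta^if_i\in K(G)$ turns every strict lexicographic comparison among their vectors and zero into a strict inequality between gains. Some strictly positive PM with I-map $G$ therefore satisfies all these inequalities, as do all nearby PMs. By appending independent bits, we may assume that every domain has at least two values.

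It remains to see that $G$-models are open and dense among such PMs. By the Hammersley–Clifford theorem [8], these PMs are the normalized products of positive factors on the cliques of $G$. An independence not displayed by $G$ imposes polynomial equations on the factors. The equations are not all identities: they fail when a bit is copied noisily along a path avoiding the conditioning set, with all other variables independent. There are finitely many such independencies. □

Our lists use two kinds of function:

$$c_J(A)=\min(|A\cap J|,1),\qquad r_U(A)=\min(|A\cap U|,2).$$

We omit braces in subscripts, as in $c_{vw}$ and $c_{N-v}$.

**Lemma 5** *If $G[J]$ is connected, then $c_J\in K(G)$. If $G[U]$ is 2-connected, then $r_U\in K(G)$.*

Proof:

Variables outside $J$ or $U$ are given a single value. For $c_J$, copy a fair bit along a spanning tree of $G[J]$, with noise tending to zero.

The nodes of a 2-connected graph can be numbered $1,\dots,m$ so that $1$ and $m$ are adjacent and every other node has both a lower and a higher neighbor [9]. Every node of $U$ then lies on an increasing path from $1$ to $m$. Summing over all such paths $\pi$, put

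$$Q(x)=\sum_\pi\Bigg[\sum_{ij\in\pi,\ i<j}\frac{(x_j-x_i)^2}{j-i}-\frac{(x_m-x_1)^2}{m-1}\Bigg].$$

By the Cauchy–Schwarz inequality, $Q(x)\ge0$, with equality iff $x_1,\dots,x_m$ is an arithmetic progression. The distribution proportional to $e^{-\beta Q}$ on $\{1,\dots,L\}^m$ is strictly positive and factorizes over links of $G$. As $\beta\to\infty$, it tends to the uniform distribution on the progressions.

There are $\Theta(L^2)$ progressions, and any two terms determine one. Hence two or more variables have entropy $2\log L+O(1)$. Each value of one variable occurs in at most $L$ progressions, so one variable has entropy $\log L+O(1)$. Divide by $\log L$ and let $L\to\infty$. □

The function $c_J$ gives gain 1 to a link inside $J$ whose sepset misses $J$. The function $r_U$ gives gain 1 to a link inside $U$ whose sepset has exactly one node in $U$. All other gains are 0. By (F1), $c_J$ gives no further gain once $F[J]$ is connected, and $r_U$ gives none once $F[U]$ is 2-connected. We then call the function *spent*.

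### 5.2 Traps

For a link $by$ of $G$, let $Z$ be its set of non-neighbors, and let $S=N\setminus(Z\cup\{b,y\})$. For $k\ge2$, a chordal graph $F$ is a *$k$-trap* at $by$ if:

- **(T1)** $by$ is the only link of $G$ missing from $F$;
- **(T2)** every node of $S$ is adjacent in $F$ to both $b$ and $y$;
- **(T3)** every chordal graph containing $F$ and $by$ has at least $k$ links outside $F$.

We call $G$ *$k$-trapping* if, for some link and some list, every guided run ends in a $k$-trap at that link.

**Lemma 6** *On a $G$-model, a $k$-trap has no improving set of fewer than $k$ links. Hence $\ell(G)\ge k$ if $G$ is $k$-trapping.*

Proof:

By (T3), such a set omits $by$. Add its links one at a time, using (F2). Suppose that one of them, $vw$ with sepset $R$, has positive gain. Then $G$ has a path from $v$ to $w$ avoiding $R$.

If this path uses $by$, then, as $vw\ne by$, it contains a segment $s,b,y$ or $s,y,b$ with $s\in S$. By (T2) we may skip the middle node. By (T1) we obtain in all cases a path in $F$ avoiding $R$, contrary to (F1). The last assertion follows from Lemma 4. □

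Proposition 7 says that a single loop can produce a deep trap.

**Proposition 7** *Let $k\ge2$. Suppose $G$ consists of a cycle $s,z_1,\dots,z_k,t,y,b$, possibly with chords incident to $s$ or $t$. Then $G$ is $k$-trapping.*

Proof:

Put $\lambda_s=0$, $\lambda_y=1$, $\lambda_b=\lambda_t=2$ and $\lambda_{z_i}=2i$. Begin the list with

$$f_1=c_{sz_1}+c_{sb}+c_{ty},\qquad f_2=r_N,$$
$$f_3=2c_{z_kty}+\sum_v\lambda_vc_{N-v},\qquad f_4=\sum_{i=1}^kc_{z_i\dots z_kt}.$$

Once $f_1$ is spent, $f_2$ forces a link of order 1 whenever one is available. Otherwise $f_3$ chooses a link $vw$ of order 0. Its gain is $\sum_u\lambda_u$ minus a *cost*. The cost is $\lambda_v+\lambda_w$, reduced by 2 if $v,w\in\{z_k,t,y\}$. Table 1 follows the run. No link of order 2 or more gains from $f_3$ during these steps.

| Step | Link | Sepset | Reason |
|---|---|---|---|
| 1 | $sz_1,\ sb,\ ty$ | $\emptyset$ | Chosen by $f_1$. |
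| 2 | $bz_1$ | $s$ | Only available link of order 1. |
| 3 | $sy$ | $\emptyset$ | Unique least cost, 1. |
| 4 | $st$ | $y$ | $f_3$ gives it 1, and gives $yb$ and $yz_1$ zero. |
| 5 | $z_1t$ | $s$ | $f_3$ vanishes on the links between $\{b,z_1\}$ and $\{y,t\}$, and $f_4$ decides. |
| 6a | $sz_i$ | $\emptyset$ | Unique least cost, $2i$. |
| 6b | $z_it$ | $s$ | $f_3$ vanishes on the links of order 1. $f_4$ gives this one $i$ and the others less. |
| 7 | $yz_k$ | $\emptyset$ | Unique least cost, $2k-1$. |
| 8 | $z_kt$ | $y$ | $f_3$ gives it 3, and gives $z_ks$ only 1. |

Table 1: The guided run. Steps 6a and 6b are repeated for $i=2,\dots,k-1$.

Now $f_1,\dots,f_4$ are spent. We append three functions.

1. The function $c_{sz_1\dots z_k}$ adds $sz_k$. No link $z_iz_k$ is yet available, because of the path $z_i,s,y,z_k$.
2. The function $\sum_{i<k}c_{z_iz_{i+1}}$ adds all the links $z_iz_{i+1}$, each with sepset $\{s,t\}$.
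3. The function $c_{tyb}$ adds $tb$, since the path $b,z_1,\dots,z_k,y$ makes $by$ unavailable.

The result is this path together with the nodes $s$ and $t$, each adjacent to all other nodes. Conditions (T1) and (T2) hold. Adding $by$ closes a chordless cycle of length $k+2$, which needs $k-1$ chords. This gives (T3). □

### 5.3 Peeling a graph

An *ear* of a 2-connected graph is a single node or a *thread*, meaning a path of two or more nodes all of degree two. A *peeling* of $G$ at $by$ is a sequence

$$N=N_m\supset\dots\supset N_0\supsetneq\{b,y\}$$

such that, for $j\ge1$, the graph $G[N_j]$ is 2-connected and $E_j=N_j\setminus N_{j-1}$ is an ear of it.

A 2-connected $G$ can be peeled down to any 2-connected induced subgraph containing $by$. Given $N_{j-1}\ne N$, take a shortest path that has distinct ends in $N_{j-1}$ and a nonempty interior outside it. Its interior is a single node or a thread of the enlarged induced graph, since any further link would give a shorter such path.

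The *centers* of $E_j$ are its nodes in $S$, of which there are at most two. If it has none, we choose any one of its nodes as the center. When $E_j$ has just one center, we call it $z_j$. We also choose $z_0\in N_0\setminus\{b,y\}$.

A *marking* gives some indices $j\ge1$ a mark $e_j\in\{b,y\}$, with successive marks alternating between $b$ and $y$. Each marked index must satisfy

$$E_j\subseteq Z,\qquad z_{j-1}\text{ is defined},\qquad G[N_j]-\{z_{j-1},e_j\}\text{ is connected}. \tag{2}$$

Lemma 8 says that each center can be joined to everything below it, except its mark.

**Lemma 8** *Given a peeling and a marking, there is a list whose guided runs join every center of each $E_j$ to all other nodes of $N_j$, except $e_j$ when $j$ is marked. The list is then spent. No other link is added, except $z_0e_1$ when index 1 is marked. In that case we require the next function after the list to prefer $z_0e_1$ to $z_1e_1$.*

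Proof:

We treat $j=m,\dots,1$ in turn, using functions that depend only on $U=N_j$. At the start of a stage, the earlier centers are pairwise adjacent, and each is adjacent to all of $U\setminus\{b,y\}$. The other nodes outside $U$ are adjacent only to these centers. The graph $F[U]$ has no links, except $z_je_{j+1}$ if $j+1$ is marked.

A link inside $U$ that is available in $F$ is available in $F[U]$, with the same gain. We also have a partial converse.

**(∗)** *If $F[U]+vw$ is chordal, with $b$ and $y$ nonadjacent and simplicial, then $vw$ is available in $F$.*

Indeed, $b$, $y$ and the non-centers outside $U$ are then simplicial in $F+vw$. Removing them leaves a complete graph joined to all nodes of a chordal graph. Every link selected below satisfies (∗), so we may work in $F[U]$.

*One center $z$, unmarked.* Use $\sum_{w\in U-z}c_{U-w}$. A missing link $zw$ gains $|U|-2$. Other links of order 0 gain $|U|-3$, and links with $z$ in their sepset gain nothing. So the star at $z$ is completed.

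*One center $z$, with mark $e$.* Let $z'=z_{j-1}$, and use

$$c_{U-z'-e}+\sum_{w\in U-z-z'}c_{U-w}.$$

Let $T$ be the tree consisting of $z'e$ and all links $zw$ with $w\ne e$. Initially $F[U]\subseteq T$, because marks alternate. Each of the $|U|-1$ sets in the function is connected in $T$. So, while $F[U]\subseteq T$, only links of order 0 can gain.

For such a link, count the sets that fail to contain both ends. The count is 1 for $zw$ with $w\ne e$, and at least 2 otherwise. These links $zw$ are therefore added first. Then only $e$ is isolated. The count is 2 for $ez$ and $ez'$, and 3 for the other links at $e$. The two tied links have positive gain, since $|U|\ge4$.

The next function breaks the tie in favor of $ez'$. For $j=1$ this is our assumption. For $j>1$ that function ignores $z$, and one of its sets contains both $e$ and $z'$. Thus $T$ is completed.

*Two centers $z,z'$.* By (2), neither $j$ nor $j+1$ is marked. Order the other nodes of $U$ as $w_1,\dots,w_p$ so that each $J_i=\{z',w_i,\dots,w_p\}$ is connected in $G$. Removing leaves from a spanning tree of $G[U]-z$ rooted at $z'$ gives such an order. Use the three functions

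$$r_U,\qquad c_{U-z'}+\sum_i(i+1)c_{U-w_i},\qquad \sum_ic_{J_i}.$$

Whenever no link of order 1 is available, the second function chooses the next of $zz',zw_1,\dots,zw_p$. After $zw_i$, the first function forces a link at $w_i$ with sepset $\{z\}$. The second vanishes on these links. The third gives $i$ to $w_iz'$ and $i'$ to $w_iw_{i'}$ for $i'<i$. So $w_iz'$ is added, and no link of order 1 remains available.

In each case the functions are spent at the end of the stage. □

Suppose that further links are then added inside $N_0$. We can afterwards *close the ears*, that is, add all missing links of $G$ that do not lie inside $N_0$. For $j=1,\dots,m$ in turn, append $c_{vw}$ for each missing link $vw$ of $G[N_j]$ that meets $E_j$.

These links are available. The non-centers of $E_j$ form paths, each attached in $G$ to at most one node of $N_{j-1}$, which is neither $b$ nor $y$. So the centers of $E_j,\dots,E_m$ are common neighbors of $v$ and $w$, and separate them in the current $F$.

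Proposition 9 says that traps pass from a subgraph to the whole graph.

**Proposition 9** *If a 2-connected graph $G$ has a $k$-trapping 2-connected induced subgraph, then $G$ is $k$-trapping.*

Proof:

Peel $G$ down to that subgraph, $G[N_0]$, at the link of its trap. Apply Lemma 8 without marks, and append the list of the subgraph. All centers are adjacent to all of $N_0$, so this list runs exactly as it would on $G[N_0]$ alone. Finally close the ears.

Now (T1) holds. So does (T2), since every node of $S$ outside $N_0$ is a center. Condition (T3) follows by restricting any chordal supergraph to $N_0$. □

Proposition 10 says that each pair of marks deepens a trap by one link.

**Proposition 10** *If $G$ has a peeling with $N_0\cap Z=\emptyset$ and a marking with $q\ge2$ marks, then $G$ is $(\lfloor q/2\rfloor+1)$-trapping.*

Proof:

Let $S_0=N_0\setminus\{b,y\}$. Follow the list of Lemma 8 by $\sum_{v,w\in S_0}c_{byvw}$, where $v=w$ is allowed. This function breaks the last tie as required, and it adds links only inside $N_0$.

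Let $a$ be a center with mark $y$, and $x$ a center with mark $b$. The induced path $b,a,x,y$ keeps $by$ unavailable. Every neighbor of $b$ is adjacent to $x$, while $b$ is not, so chordality keeps $b$ simplicial. Likewise $y$ stays simplicial.

If $F[S_0]$ is incomplete, it has an available link $vw$ by (F2). This link is available in $F$ by (∗), whose proof also applies to $U=N_0$. Its sepset omits the simplicial nodes $b$ and $y$, so it gains from $c_{byvw}$. If $F[S_0]$ is complete, any missing link $bv$ or $yv$ with $v\in S_0$ is available and gains from $c_{byv}$. Hence the run adds every link inside $N_0$ except $by$.

Close the ears. Marked centers lie in $Z$, so (T1) and (T2) hold. There are $\lfloor q/2\rfloor$ disjoint pairs $a,x$ as above. Once $by$ is added, each cycle $b,a,x,y$ needs its own chord. This gives (T3). □

## 6 I-mapness of Single-Link Search

Call a link together with two of its non-neighbors a *witness*. Lemma 11 shows that our two constructions cover all minimal graphs with a witness.

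**Lemma 11** *Let $G$ be 2-connected and have a witness, and suppose that no smaller 2-connected induced subgraph has one. Then $G$ is 2-trapping.*

Proof:

We first show that the following condition suffices:

$$Z=\{a,x\},\qquad G-a\text{ is 2-connected},\qquad G-\{x,y\}\text{ is connected}. \tag{3}$$

Under (3), $G-\{a,b\}$ is connected, and $x$ has at least two neighbors in it. Take a spanning tree of it containing two links at $x$, and let $z_0$ be a leaf other than $y$. The peeling $N\supset N\setminus\{a\}\supset N\setminus\{a,x\}$ admits the marks $e_2=y$ and $e_1=b$. So Proposition 10 applies.

We also use a consequence of 2-connectivity. If $\{s,t\}$ is a 2-cut, every component of $G-\{s,t\}$ with at least two nodes contains distinct neighbors of $s$ and of $t$. It therefore carries a path from $s$ to $t$ with at least two inner nodes. Call a shortest such path a *route*. The inner nodes of a route induce a path, and only the first and last of them can be adjacent to $s$ or $t$.

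The link of a witness has at least two neighbors outside it, so $|N|\ge6$.

*Case 1: some 2-cut $\{s,t\}$ leaves a component of exactly two nodes.* Name them so that $s,b,y,t$ is a path. If another component has at least two nodes, a route through it completes a cycle containing a witness. By minimality this cycle spans $G$, and Proposition 7 applies. Otherwise all remaining nodes are adjacent exactly to $s$ and $t$. By minimality there are two of them, and (3) holds.

*Case 2: there is no such 2-cut.* Then the set $D$ of nodes of degree two contains no adjacent pair. Also $|N|\ge7$, since otherwise the two nodes outside a witness would form such a cut.

We claim that every 2-cut $\{s,t\}$ is the neighborhood of a node of $D$. If not, every component it leaves has at least three nodes. Take a route through one component, with inner nodes $p_1,\dots,p_k$. Deleting the rest of that component leaves a 2-connected graph with a witness, so the component consists of these nodes. The nodes $p_2,\dots,p_{k-1}$ lie in $D$. Hence $k=3$, and $p_1,p_3$ are each adjacent to both $s$ and $t$. But then $G-p_2$ is 2-connected, and $p_1,p_3$ are non-neighbors of a link in another component. This contradicts minimality.

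Let $W$ be the node set of any witness. By minimality, each node outside $W$ lies in a 2-cut, and so has a neighbor in $D$. Therefore $D\subseteq W$. At least three nodes lie outside $W$, so $|D|\ge2$.

Write $W=\{b,y,a,x\}$, where $by$ is the link. At most one of $b,y$ lies in $D$, so we may assume $a\in D$. Then $a$ lies in no 2-cut, and $G-a$ is 2-connected. Every witness contains $a$, so $by$ has no third non-neighbor. No node of $W$ is adjacent to both $x$ and $y$, so $\{x,y\}$ is not a 2-cut. Thus (3) holds. □

We can now answer the first question.

**Theorem 12** *Single-link search returns an I-map in every run on every $G$-model iff $d(G)\le1$. If $d(G)\ge2$, then, for suitable finite domains, every run fails on a nonempty open subset of the strictly positive PMs having $G$ as an I-map.*

Proof:

By Proposition 3, the links of $F$ always lie within blocks of $G$. A path of $F$ between two nodes of a block $B$ therefore stays in $B$. So a link inside $B$ is available in $F$ iff it is available in $F[B]$, with the same sepset. Also, the marginal on $B$ is a $G[B]$-model.

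Suppose $d(G)\le1$. If a link of $G$ is missing, Proposition 2, applied to its block, gives an improving link. The search thus continues until $F$ contains $G$.

Suppose $d(G)\ge2$. Some block $B$ has a witness, and it is 2-trapping by Lemma 11 and Proposition 9. Regard its list as a list for $G$ and apply Lemma 4. Every run reaches a 2-trap on $B$. By Lemma 6 no further link is added inside $B$, so a link of $G$ remains missing. □

The search is therefore safe when every block has at most five nodes. If every block is complete, it returns $G$ itself, by Proposition 3. On the other hand, it can fail on every graph of maximum degree $\Delta$ that has a block of at least $2\Delta+2$ nodes.

## 7 The Lookahead Needed

Theorem 13 shows that $d(G)$ also governs multi-link search.

**Theorem 13** *Let $G$ be 2-connected, with $d=d(G)$ and $\ell=\ell(G)$. Let $h$ be the length of its longest induced cycle.*

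1. *$\ell\le\max(1,d)$.*
2. *$h\le\ell+4$ and $d<(2\ell+1)(h-1)$. Consequently $\ell>\sqrt{d/2}-2$.*
3. *If $G$ is chordal, then $\ell\ge\lfloor d/2\rfloor+1$.*

Proof:

Part 1 follows from Proposition 2. The bound $h\le\ell+4$ is trivial for $h\le5$, and otherwise follows from Propositions 7 and 9 and Lemma 6.

Take a link $by$ with $d$ non-neighbors, and a shortest cycle $G_0$ through it. This cycle is induced. Peel $G$ down to it, obtaining graphs $G_0\subset\dots\subset G_m=G$ and ears $E_1,\dots,E_m$. Any nodes of $Z$ on $G_0$ form one further ear, which we remove last and leave unmarked. Proposition 10 and Lemma 6 now show that a marking has at most $2\ell-1$ marks.

An ear $E_j\subseteq Z$ with $j\ge2$ satisfies (2), for either mark $e$, provided $E_{j-1}$ is a single node or lies in $Z$. Indeed, $G_{j-2}-e$ is connected, and what remains of $E_{j-1}$ after deleting $z_{j-1}$ is attached to it. The ear $E_j$ has at least two neighbors in $G_{j-1}$, none equal to $e$, so it is attached as well.

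If $G$ is chordal, then $G_0$ is a triangle and there are no threads. The node $E_1$ has two neighbors in the triangle and is not in $Z$. So all $d$ nodes of $Z$ can be marked. This proves part 3.

In general, let $i$ be the largest index for which $E_i$ is a thread, with $i=0$ if there is none. Let $n_i$ be the number of nodes of $G_i$. At least $d-n_i+3$ nodes of $Z$ lie outside $G_i$. Each is an ear, and all except possibly $E_{i+1}$ can be marked. Hence

$$d\le2\ell+n_i-3.$$

If $i=0$, then $n_i\le h$. If $i\ge1$, then $G_i$ has a link whose ends both have degree two. Repeat the construction in $G_i$ with this link. The initial cycle contains all its neighbors, so every ear above the cycle consists of non-neighbors. All these ears but the first can be marked. By Propositions 9 and 10 there are at most $2\ell$ of them.

Each ear has at most $h-2$ nodes, since a thread lies on an induced cycle with its two outside neighbors. In both cases, therefore, $n_i\le h+2\ell(h-2)$. Combining the bounds gives

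$$d\le2\ell(h-1)+h-3<(2\ell+1)(h-1)\le(2\ell+1)(\ell+3)<2(\ell+2)^2.\qquad\square$$

**Corollary 14** *A fixed lookahead suffices for a class of 2-connected graphs iff $d$ is bounded on the class. For $n\ge5$, the cycle on $n$ nodes has $\ell=n-4$. So does the chordal graph formed by joining one node to all nodes of a path on $n-1$ nodes.*

Proof:

The first assertion follows from Theorem 13. Both graphs have $d=n-4$, and for $n\ge6$ both satisfy Proposition 7 with $k=n-4$. □

We have not determined whether $\ell$ is at least a constant multiple of $d$ for all 2-connected graphs. Our models may also need large domains, and we do not claim the same characterization for binary variables.

## 8 Related Work

**Comparison with Xiang and Wong**

Theorem 12 identifies the graphs $G$ for which the I-map guarantee in [12, Theorem 8] holds over all $G$-models. The recovery of graphs with complete blocks extends [12, Theorem 11] on singly connected graphs. Proposition 3 uses the same comparison of mutual informations as that theorem, which builds on the work of Chow and Liu [3].

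**Comparison with learning pseudo-independent models**

Xiang, Wong and Cercone [13, 14] traced failures of single-link search to variables that are marginally independent but collectively dependent. This cannot happen in a $G$-model. Our failures arise because links chosen earlier make a true link unavailable.

Algorithm 1 follows the staged lookahead of [14] and of Hu and Xiang [6], but admits every set of links that preserves chordality. Our lower bounds also hold when fewer sets are admitted, provided single-link search is run to completion first.

**Comparison with other greedy searches**

Auvray and Wehenkel [1] showed that a chordal search allowing both additions and deletions reaches an inclusion-optimal I-map for models with an undirected perfect map. Chickering [2] showed that, for models faithful to a directed acyclic graph, the insertion phase of greedy equivalence search already reaches an I-map. Theorem 12 determines when additions alone suffice for chordal graphs.

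**Comparison with work on entropy functions**

The functions $c_J$, and the function $r_U$ on a cycle, are known for Markov random fields that need not be strictly positive [7, 15]. We need them as limits of strictly positive models, and we need $r_U$ on every 2-connected graph. The quadratic form in Lemma 5 draws on the rubber-band view of connectivity of Linial, Lovász and Wigderson [10]. The density argument in Lemma 4 is the standard one for faithfulness, as in Meek [11].
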